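# THE GAIN FROM STOCHASTIC SEARCH FOR A MAXIMUM UNDER LOCAL AND TWO-POINT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $D$ be a set of $N$ points, and let $f$ be a real function on $D$ with maximum $M=M(f)$. Before any value is computed, $f$ is known to belong to a certain class $\mathcal F$. A *stochastic search* is a process $X_1,X_2,\dots$ in $D$ in which the conditional distribution of each point is prescribed as a function of the earlier points and their $f$-values. The search is *deterministic* if all these distributions are point masses.

Call a member of $\mathcal F$ *consistent* if it agrees with $f$ at the points evaluated so far. After $k$ stages we have two estimators,

$$T_k^{o}=\max_{i\le k}f(X_i),\qquad T_k=\inf\{M(g): g\text{ consistent}\},\tag{1.1}$$

and $T_k^o\le T_k\le M$.

This is the scheme of Barankin [1], with the information taken to be everything that follows from $f\in\mathcal F$. He sought conditional distributions that make $P\{T_k=M\}$ large. He observed that his bounds drew no benefit from prior knowledge of $f$, and he proposed that specific knowledge be studied. His example was a bound on the differences of $f$ between nearby points of a plane lattice.

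That example has two features: each condition concerns points close together, and each is a convex condition on only two values. We shall find what each feature, taken alone, implies for the following question: <u>by what factor can chance reduce the number of evaluations?</u>

Fix a tolerance $\varepsilon\ge0$; Barankin's case is $\varepsilon=0$. Let $n$ be the least $k$ for which some deterministic search has $T_k^o\ge M-\varepsilon$ for every $f\in\mathcal F$. Let $s$ be the least $k$ for which some stochastic search has $P\{T_k^o\ge M-\varepsilon\}\ge\frac12$ for every $f\in\mathcal F$. We call $n/s$ the *gain*. Only evaluations are counted, and these are exact.

Let $G$ be a graph on $D$. The class $\mathcal F$ is *$G$-local* if it consists of all functions satisfying some family of conditions, each of which involves only the values on a set of mutually adjacent points. The conditions are otherwise arbitrary. An *elimination forest* is a rooted forest on $D$ in which, of any two points adjacent in $G$, one is an ancestor of the other. The *depth* of a point is the number of its ancestors, itself included. The *tree-depth* $\tau(G)$ is the minimum, over elimination forests, of the largest depth [8].

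We determine the largest possible gain, up to constant factors, in each of the following cases.

| Conditions defining $\mathcal F$ | Order of the largest gain | Tolerance |
|---|---|---|
| Local on a given graph $G$ | $\tau(G)$ | any $\varepsilon>0$; upper bound also for $\varepsilon=0$ |
| Between neighbours on a line | $\log N$ | any $\varepsilon\ge0$ |
| Of a sufficiently large fixed range on a cubic lattice of fixed dimension $d\ge2$ | $N^{1-1/d}$ | any $\varepsilon\ge0$ |
| Convex, each on two values, anywhere in $D$ | $\log N$ | any $\varepsilon\ge0$ |
| Linear inequalities, each on three values, anywhere in $D$ | $N$ | any $\varepsilon\ge0$ |

The constants in the first line are absolute. The order in the third line is already attained by linear inequalities on three values. On the plane lattice, therefore, convex conditions on two values allow at most a logarithmic gain, while local linear conditions on three values allow a gain of order $\sqrt N$.

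For the standard smoothness classes, randomization is known not to improve the order of the error in global optimization [2, 3]. The closest general work we know is that of Krieg [4], following work on approximation in [5]. He compares randomized and deterministic errors over convex symmetric classes, and he exhibits classes on which randomization lowers the error in computing $M$ by a polynomial factor. Thus it is known that chance can help on a convex class. Here no symmetry is assumed, the tolerance is held fixed, and the gain is determined by the form of the conditions. For Boolean functions of an unrestricted input, Nisan [6] related deterministic and randomized query counts polynomially, but his theorem fails in general for restricted inputs. Llewellyn, Tovey and Trick [7] connected graph separators with the deterministic search for a *local* optimum. Other borrowed devices are credited where they occur.

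Theorems 1 and 2, which close sections 2 and 3, give the first line of the table. Theorem 3, at the end of section 4, treats conditions on two values. Theorem 4, at the end of section 5, supplies the remaining lower bounds. Section 6 discusses what is left open.

## 2. A BOUND ON THE GAIN UNDER LOCAL CONDITIONS

In proving upper bounds we allow the stochastic search the better estimator $T_k$. Suppose that, for some $k\ge1$ and $p>0$, a search satisfies

$$P_f\{T_k\ge M(f)-\varepsilon\}\ge p\quad\text{for every }f\in\mathcal F,\tag{2.1}$$

where the subscript names the function being searched. We use only the following consequence, which is the usual block-sensitivity argument [6]. <u>If $f_0,g\in\mathcal F$ agree outside a set $B$, and $M(g)>M(f_0)+\varepsilon$, then</u>

$$P_{f_0}\{X_i\in B\text{ for some }i\le k\}\ge p.\tag{2.2}$$

Indeed, a sequence of $k$ points avoiding $B$ has the same probability under $f_0$ as under $g$. When it occurs under $g$, the function $f_0$ is consistent, so $T_k\le M(f_0)<M(g)-\varepsilon$. By (2.1), these sequences have total probability at most $1-p$.

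Now let $\mathcal F$ be $G$-local, and fix an elimination forest whose largest depth is $\tau=\tau(G)$. Let $D_v$ consist of $v$ and its descendants, and let $A_v$ be the set of proper ancestors of $v$. A condition that involves a point of $D_v$ involves only points of $D_v\cup A_v$. Hence:

(2.3) *If $g,h\in\mathcal F$ agree on $A_v$, then the function equal to $g$ on $D_v$ and to $h$ elsewhere belongs to $\mathcal F$.*

We describe a deterministic search that evaluates a point only after its proper ancestors. An unevaluated point $v$ is *open* if all of $A_v$ has been evaluated. For such a point, let $u(v)$ and $l(v)$ be the supremum and infimum of $\max_{D_v}g$ over the $g\in\mathcal F$ that agree with $f$ on $A_v$. These may be infinite, and later evaluations do not alter them.

The sets $D_v$ with $v$ open partition the unevaluated points. By (2.3), the current value $T$ of the second estimator in (1.1) is therefore the largest among the evaluated values and the numbers $l(v)$, $v$ open.

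**First phase.** As long as some open point has $u(v)>T+\varepsilon$, evaluate an open point with the largest $u$. This is the familiar rule of the best upper bound, as in [9].

The $u$-value of a child never exceeds that of its parent. Hence the $u$-values of the successively evaluated points do not increase. Suppose that the phase is not empty, and let $v^*$ be its last point. Just before $v^*$ was evaluated we had $u(v^*)>T+\varepsilon$. So some $f_0$, consistent at that moment, satisfies

$$M(f_0)+\varepsilon<u(v^*).\tag{2.4}$$

Call $v$ *terminal* if it is evaluated in this phase and none of its children is. For terminal $v$, all of $A_v$ was evaluated before $v^*$, so $f_0=f$ on $A_v$. Also $u(v)\ge u(v^*)$. By (2.3) and (2.4), some member of $\mathcal F$ agrees with $f_0$ outside $D_v$ and has maximum greater than $M(f_0)+\varepsilon$.

By (2.2), the stochastic search applied to $f_0$ visits each such $D_v$ with probability at least $p$. These sets are disjoint, so there are at most $k/p$ terminal points. Every evaluated point is an ancestor of a terminal point, or is itself terminal. The phase therefore takes at most $\tau k/p$ evaluations.

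**Second phase.** Fix $T$ at its present value. Since no open point has $u(v)>T+\varepsilon$, we have $M(f)\le T+\varepsilon$. It remains to find a value that is at least $T$.

If none has been found, some open $v$ has $l(v)\ge T$, and we evaluate it. Then either $f(v)\ge T$, or some child $v'$ has $l(v')\ge T$. For otherwise (2.3), applied at each child, would give a function that agrees with $f$ on $A_v$ and is less than $T$ throughout $D_v$. Descending in this way takes at most $\tau$ evaluations. We have proved:

**THEOREM 1.** *Let $\mathcal F$ be $G$-local and let $\varepsilon\ge0$. If some stochastic search satisfies (2.1), then*

$$n\le\tau(G)\left(\frac kp+1\right).\tag{2.5}$$

*In particular, the gain is at most $3\tau(G)$.*

For a path, bisection gives $\tau\le\lceil\log_2(N+1)\rceil$. On the lattice $\{1,\dots,r\}^d$, say that a condition has *range* $\rho$ if its points differ by at most $\rho$ in each coordinate. Deleting $d$ central slabs of thickness $\rho$ leaves mutually nonadjacent boxes of side at most $r/2$. Repeating this gives $\tau\le2d\rho\,r^{d-1}=2d\rho N^{1-1/d}$ for $d\ge2$.

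## 3. ATTAINMENT OF THE BOUND ON EVERY GRAPH

We first show that choosing an elimination forest at random cannot make every point much shallower than $\tau(G)$.

Write $\tau(U)$ for the tree-depth of the graph induced on $U$, with $\tau(\emptyset)=0$. Connected sets are understood to be nonempty. We use three elementary facts:

- $\tau(U)$ is the largest tree-depth of a component of $U$.
- $\tau(U)\le\tau(U\setminus X)+|X|$.
- In any elimination forest, a connected set has a *top* point, which is an ancestor of all its other points.

Fix any probability distribution on the elimination forests of $G$. We claim:

(3.1) *Every connected set $U$ contains a point whose expected number of ancestors in $U$, itself included, is at least $\tau(U)/256$.*

The proof is by induction on $|U|$. Put $t=\tau(U)$. The claim is trivial for $t\le32$, so assume $t>32$. Call an integer $j\ge1$ *wide* if $32j<t$ and there is a connected $U_1\subseteq U$ such that

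(3.2) $\tau(U_1)\ge t-16j$, *and any two connected subsets of $U_1$ of tree-depth at least $t-32j$ intersect.*

Suppose first that no integer is wide. Taking $j=1$, we see that $U$ contains two disjoint connected sets of tree-depth at least $t-32$. One of them omits the top of $U$ with probability at least $\frac12$. The induction hypothesis for that set gives a point with at least $\frac12+(t-32)/256\ge t/256$ expected ancestors in $U$.

Otherwise let $j$ be the largest wide integer, and take $U_1$ as in (3.2). Starting from $U_1$, delete the top point and pass to a remaining component of largest tree-depth. Do this $j$ times. Let $S$ be the random set of deleted points, and $C$ the final component. Then $|S|=j$ and $\tau(C)\ge t-17j$. Every point of $S$ is an ancestor of every point of $C$, and every neighbour of $C$ in $U_1$ lies in $C\cup S$.

Put $q(v)=P\{v\in C\}$ and $\sigma(v)=P\{v\in S\}$. Then

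$$\sum_v\sigma(v)=j,\qquad q(u)\le q(v)+\sigma(v)\quad\text{for adjacent }u,v\in U_1.\tag{3.3}$$

Let $Z_\theta=\{v\in U_1:q(v)\le\theta<q(v)+\sigma(v)\}$. Since $\int_0^1|Z_\theta|\,d\theta=j$, we can fix $\theta\in[\frac34,\frac78]$ with $|Z_\theta|\le8j$. Some component $U_2$ of $U_1\setminus Z_\theta$ has $\tau(U_2)\ge t-24j$. By (3.3), either $q>\theta$ throughout $U_2$, or $q\le\theta$ throughout $U_2$.

We exclude the second alternative by an exchange argument from the theory of tree-width [10]. Let $X\subseteq U_2$ be a smallest set meeting every connected subset of $U_2$ of tree-depth at least $t-32j$. Then $\tau(U_2\setminus X)<t-32j$, so $|X|>8j$.

Each of these connected subsets meets $C$, by (3.2). If it avoids $S$, it must then lie in $C$. Hence $S\cup(X\cap C)$ also meets them all, and

$$|X|\le j+|X\cap C|.$$

If $q\le\frac78$ on $U_2$, taking expectations gives $|X|\le8j$, a contradiction. Therefore

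$$q(v)>\tfrac34\quad\text{for every }v\in U_2.\tag{3.4}$$

If $64j\ge t$, any point of $U_2$ has at least $3j/4\ge t/256$ expected ancestors in $U$, as required.

If $64j<t$, we use the fact that $2j$ is not wide. Since $\tau(U_2)\ge t-32j$, the set $U_2$ contains two disjoint connected sets of tree-depth at least $t-64j$. One of them, $U'$, has $E|S\cap U'|\le j/2$. For each $v\in U'$, the expected number of ancestors in $U\setminus U'$ is at least

$$E\big[\mathbf 1_{\{v\in C\}}\,|S\setminus U'|\big]\ge jq(v)-j/2\ge j/4.$$

The induction hypothesis for $U'$ now gives a point with at least $j/4+(t-64j)/256=t/256$ expected ancestors in $U$. This proves (3.1).

We turn to the construction of a class with large gain. We may assume $G$ connected; otherwise we use a component of largest tree-depth and require $f=0$ elsewhere. Write $\tau=\tau(G)$. By (3.1) and the minimax theorem, there is a probability distribution $\lambda$ on $D$ such that

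$$\sum_x\lambda(x)\,\mathrm{depth}(x)\ge\tau/256\quad\text{for every elimination forest.}\tag{3.5}$$

For connected $U$ define

$$a_0(U)=\lambda(U),\qquad a_i(U)=\min_{x\in U}\ \sum_{U'}a_{i-1}(U'),\tag{3.6}$$

where $U'$ runs over the components of $U\setminus\{x\}$. By induction, $a_i(U)\le a_{i-1}(U)\le\lambda(U)$. Put $k=\lfloor\tau/512\rfloor$ and $a=a_k(D)$.

The minimizing points in (3.6) form the first $k$ levels of an elimination forest, and the remaining points have $\lambda$-mass $a$. Complete this forest with at most $\tau$ further levels. Its mean depth is at most $k+\tau a$, so (3.5) gives

$$a\ge1/512.\tag{3.7}$$

Fix a point $o$. A *state* at $x$ consists of a load $w(x)$ and a flow $\varphi(x,y)$ toward each neighbour $y$, subject to

$$0\le w(x)\le\lambda(x),\qquad \sum_y\varphi(x,y)=a\mathbf 1_{\{x=o\}}-w(x).\tag{3.8}$$

Given $\varepsilon>0$, code the states at $x$ injectively by real numbers. Use numbers in $[0,\varepsilon]$ when $w(x)=0$, and numbers in $[3\varepsilon,4\varepsilon]$ when $w(x)>0$. Let $\mathcal F$ consist of the functions whose values code states with $\varphi(x,y)=-\varphi(y,x)$ on every edge. This class is $G$-local. Here and in section 5 we use the following fact, proved by routing along a spanning tree:

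(3.9) *A function of total sum zero on a connected set $U$ is the net outflow of some flow on the edges within $U$.*

For every $f\in\mathcal F$, summing (3.8) shows that the total load is $a$. The points of positive load thus have $\lambda$-mass at least $a$, and they are exactly the points where $f\ge M-\varepsilon$. By (3.7), 512 independent draws from $\lambda$ find one with probability greater than $\frac12$.

Against a deterministic search we maintain, after $i\le k$ evaluations, a consistent function with two properties. Every evaluated point has load zero, and every component $U$ of the unevaluated set has total load at most $a_{k-i}(U)$. For $i=0$, take $w=a\lambda$ and apply (3.9).

Suppose the search next asks for a point $x$ in the component $U$. By (3.6), the load of $U$ can be divided among the components $U'$ of $U\setminus\{x\}$ so that each receives at most $a_{k-i-1}(U')\le\lambda(U')$. Spread each share in proportion to $\lambda$, and correct the flow by (3.9). Only values in $U$ change, and none of these has been evaluated. We then answer with the new value at $x$. The other components keep the required property because $a_{k-i-1}\ge a_{k-i}$.

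After $k$ evaluations the search has found no point of positive load. Hence $n\ge k+1$, and we have:

**THEOREM 2.** *For every graph $G$ and every $\varepsilon>0$ there is a $G$-local class with $s\le512$ and $n>\tau(G)/512$. For positive tolerance, the largest gain over $G$-local classes therefore lies between $2^{-18}\tau(G)$ and $3\tau(G)$.*

## 4. CONVEX CONDITIONS ON TWO VALUES

Call a class *two-point convex* if it is defined by conditions $(f(x),f(y))\in C$, each $C$ being a convex subset of the plane. Any pairs of points may occur, including $x=y$. Examples are Lipschitz conditions for any metric, monotonicity for any partial order, bounds on ratios of positive values, and all combinations of these. The conditions of section 3 also involved only two values each, so the bound below depends on convexity.

We need the Helly property that accompanies a majority operation (compare [11]):

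(4.1) *Let $\mathcal H$ be two-point convex. If finitely many conditions $g(x_i)\in I_i$, with $I_i$ intervals, can be satisfied in $\mathcal H$ one or two at a time, then they can be satisfied in $\mathcal H$ all together.*

To see this, take three points of the plane and their coordinatewise median. For any linear form, each of its two terms is at least as large as at the median for two of the three points. Hence both terms are so for one of the points. No line can therefore separate the median from the triangle, and the median lies in it. It follows that $\mathcal H$ contains the pointwise median of any three of its members.

Now use induction on the number of conditions. Given three or more, choose three members of $\mathcal H$ satisfying all but the first, all but the second, and all but the third. Their median satisfies every condition. This proves (4.1).

Let $\mathcal F$ be two-point convex, and assume (2.1). At any stage of a deterministic search, let $\mathcal G$ be the class of consistent functions, which is again two-point convex. Put $T=\inf_{\mathcal G}M$ and

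$$L=\{x: g(x)>T+\varepsilon\text{ for some }g\in\mathcal G\}.$$

For $\varepsilon=0$ this is the complement of Barankin's set of excluded points. Further evaluations can only diminish it. With $\delta=p/(5k)$, we claim:

(4.2) *If $L$ is not empty, there are at most four points whose evaluation, whatever the outcome, leaves at most $(1-\delta)|L|$ points in $L$.*

Suppose not. Let $Z$ be a set of one or two points. Call a real number $\theta$ *$\gamma$-admissible for $Z$* if some $h\in\mathcal G$ with $M(h)\le\theta$ has the following property: for all but at most $\gamma|L|$ points $x\in L$, some $g\in\mathcal G$ agrees with $h$ on $Z$ and has $g(x)>\theta+\varepsilon$.

Take two such sets $Z$ and $Z'$. By supposition, some outcome on $Z\cup Z'$ removes fewer than $\delta|L|$ points from $L$. Let $T'$ be the resulting value of $T$. Each remaining point $x$ has a witness $g_x$, consistent with this outcome, for which $g_x(x)>T'+\varepsilon$. Any $\theta$ with $T'<\theta<\min_x g_x(x)-\varepsilon$ is then $\delta$-admissible for both $Z$ and $Z'$.

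For each $Z$, form the convex hull of its $\delta$-admissible numbers. These finitely many intervals meet in pairs, so they have a common point $\theta$. For each $Z$, this $\theta$ is a convex combination of two $\delta$-admissible numbers. Take the same combination of the two functions $h$, and of the corresponding functions $g$. Since $\mathcal G$ is a convex set and $M$ is a convex function, we obtain:

(4.3) *The one number $\theta$ is $2\delta$-admissible for every $Z$.*

For $x\in L$ and $z\in D$, define the interval, possibly empty,

$$I_{x,z}=\{g(z):g\in\mathcal G,\ g(x)>\theta+\varepsilon\}.$$

Let $J_z$ be the convex hull of the numbers that lie in $I_{x,z}$ for all but at most $2\delta|L|$ points $x$. Every number in $J_z$ lies between two such numbers. It therefore lies in $I_{x,z}$ for all but at most $4\delta|L|$ points $x$.

By (4.3), the conditions $h(z)\in J_z$ can be satisfied two at a time in the two-point convex class $\{h\in\mathcal G:M(h)\le\theta\}$. By (4.1), some $f_0$ in this class satisfies them all. Put

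$$B_x=\{z:f_0(z)\notin I_{x,z}\},\qquad x\in L.$$

Each point of $D$ belongs to at most $4\delta|L|$ of these sets.

If $B_x\ne D$, consider the condition $g(x)>\theta+\varepsilon$ together with the conditions $g(z)=f_0(z)$ for $z\notin B_x$. They can be satisfied in $\mathcal G$ two at a time, and hence all together. By (2.2), the stochastic search applied to $f_0$ visits $B_x$ with probability at least $p$. The same is obviously true if $B_x=D$. Summing over $x\in L$ gives

$$p|L|\le k\cdot4\delta|L|=\tfrac45\,p|L|,$$

a contradiction. This proves (4.2).

After at most $\delta^{-1}\log N+1$ applications of (4.2), the set $L$ is empty, so that $M(f)\le T+\varepsilon$. For any $\theta<T$, the conditions $g(y)\le\theta$, $y\in D$, are incompatible in $\mathcal G$. By (4.1), some one or two of them are incompatible. There are finitely many pairs, so a single pair $y,y'$ serves for a sequence of numbers $\theta$ increasing to $T$. Then $\max(f(y),f(y'))\ge T$, and two more evaluations finish the search. Altogether,

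$$n\le\frac{20k}{p}\log N+6.\tag{4.4}$$

The logarithm is needed. Our example rests on the familiar gap between fractional and integral hitting sets. Let $N\ge32$ and $m=\lfloor\log_2N\rfloor$. Use points $z_1,\dots,z_m$, and a point $x_S$ for each $S\subseteq\{1,\dots,m\}$ with $|S|>m/2$. At least one point $x_0$ is left over, and we require $f=0$ at all such points. Give the sets distinct labels $\ell(S)\in\{1,\dots,2^m\}$, and impose

$$f(z_j)\le0\ \text{ for all }j,\qquad f(x_S)+|f(z_j)+2\ell(S)|\le1\ \text{ for }j\in S.\tag{4.5}$$

If $f(x_S)>0$, then each value $f(z_j)$ with $j\in S$ identifies $S$. Any two of the sets meet, so at most one value of $f$ is positive. Evaluate $x_0$, then a uniformly chosen $z_j$, and then the point $x_S$ that it indicates, if any. This finds a maximizer with probability greater than $\frac12$.

Against a deterministic search, answer $-2^{m+1}$ at every $x_S$ and $0$ elsewhere. After at most $m/4$ evaluations, at least $3m/4$ indices $j$ are untouched. Omitting any one of them leaves a set $S$ of more than $m/2$ untouched indices. For one such set, $x_S$ has not been evaluated. Put $f(z_j)=-2\ell(S)$ for $j\in S$, and use the above answers elsewhere. Then (4.5) permits both $f(x_S)=0$ and $f(x_S)=1$, so $M$ may still be $0$ or $1$.

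**THEOREM 3.** *Let $\mathcal F$ be two-point convex and let $\varepsilon\ge0$. If some stochastic search satisfies (2.1), then (4.4) holds. In particular, $n\le40s\log N+6$.*

*For each $N\ge32$ there is a class defined by linear inequalities on at most two values for which, with $\varepsilon=0$, we have $s\le3$ and $n>\frac14\lfloor\log_2N\rfloor$.*

## 5. LARGE GAINS FOR THE EXACT MAXIMUM

In this section $\varepsilon=0$. The deterministic search will fail even to determine the number $M$.

**Linear conditions on three values.** Let $\Gamma$ be a connected graph on the vertices $1,\dots,m$, which we call cells. Suppose that a set $W$ of cells and an integer $k\ge1$ satisfy:

(5.1) *After the deletion of any $k$ or fewer cells, some component contains more than half of $W$.*

Deleting one cell of $W$ shows that $|W|\ge3$, so this component has at least two cells.

We shall arrange that many cells point to the maximizer. The global identities that force them to do so will be enforced by flows, which a few evaluations cannot pin down. The idea is akin to hiding a computation from probes in [12].

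Give each cell $v$ real registers $w_v,a_{v0},a_{v1},a_{v2}$, and registers $\varphi_j(v,u)$ for each neighbour $u$ and $j=0,1,2,3$. Impose the following conditions.

1. We have $w_v\ge0$, and $(a_{v0},a_{v1},a_{v2})$ lies in the polyhedral cone generated by the vectors $(1,\ell,\ell^2)$, $\ell=1,\dots,m$.
2. We have $a_{v0}\le2/|W|$ on $W$, and $a_{v0}=0$ off $W$.
3. We have $\varphi_j(v,u)=-\varphi_j(u,v)$, and

$$\sum_u\varphi_j(v,u)=a_{vj}-v^jw_v\quad(j=0,1,2),\qquad\sum_u\varphi_3(v,u)=\mathbf 1_{\{v=1\}}-w_v.$$

After adding registers for partial sums within each cell, we can write every condition as finitely many linear inequalities on at most three registers. Summing over the cells gives

$$\sum_vw_v=1,\qquad\sum_va_{vj}=\sum_vv^jw_v\quad(j=0,1,2).\tag{5.2}$$

Let $D$ have one point for each register, and at least one spare point. Put $\eta=1/(16m^2)$. At spare points require $f=0$. At the point for $w_v$, let $f=w_v-1+\eta$. At each other point, let $f$ be the register minus a constant $B$, to be chosen below, and require $f\le0$ there. Thus

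$$M=\max\big(0,\ \max_vw_v-1+\eta\big).$$

If $M=0$, a spare point is a maximizer. Otherwise there is a unique cell $y$ with $w_y>1-\eta$, and (5.2) gives

$$\sum_v\big(a_{v2}-2ya_{v1}+y^2a_{v0}\big)=\sum_vw_v(v-y)^2\le\eta m^2=\tfrac1{16}.\tag{5.3}$$

By condition 1, each term on the left is nonnegative. When $a_{v0}>0$, Jensen's inequality shows that it is at least $a_{v0}(a_{v1}/a_{v0}-y)^2$.

Call $v$ *good* if $a_{v0}>0$ and $|a_{v1}/a_{v0}-y|<\frac12$. The weights $a_{v0}$ sum to $1$, and by (5.3) the good cells carry at least $\frac34$ of this weight. By condition 2, they make up at least $\frac38$ of $W$.

The stochastic search first evaluates a spare point. It then makes two independent trials. In each it draws $v$ uniformly from $W$, reads $a_{v0}$ and $a_{v1}$, and, if $a_{v0}>0$, evaluates the register $w$ of the cell nearest to their ratio $a_{v1}/a_{v0}$. It misses the maximum with probability at most $(5/8)^2<\frac12$. Hence $s\le7$.

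Now consider a deterministic search. Let $U$ be a connected set of cells containing more than half of $W$, and let $y\in U$. The *configuration* $(U,y)$ has $w_y=1$, has $a_{vj}=y^j/|U\cap W|$ for $v\in U\cap W$, and has all other $w$ and $a$ equal to zero. It satisfies conditions 1 and 2 and the identities (5.2).

Let $U_0$ be the set of all cells. Start from any configuration $(U_0,y_0)$, with flows supplied by (3.9). When the $i$-th point is requested, $i\le k$, delete the cells of all points requested so far. Let $U_i$ be the component given by (5.1). It meets $U_{i-1}$, and so is contained in it.

Before answering, pass to a configuration $(U_i,y_i)$. The changes in the required outflows are supported in $U_{i-1}$ and have sum zero. By (3.9), they can be made by altering only registers of cells in $U_{i-1}$, none of which has been evaluated. Only finitely many assignments of registers arise from all possible request sequences, including those in the next step, and we choose $B$ to bound them all.

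After $k$ evaluations, the same argument gives consistent functions with configurations $(U_k,y)$ and $(U_k,y')$, where $y\ne y'$. Both have $M=\eta$. Their average is consistent and has $M=0$. Thus <u>$k$ deterministic evaluations do not determine $M$.</u> We apply this to two graphs.

First let $\Gamma$ be the grid $\{1,\dots,t\}^d$, $d\ge2$, and let $W$ consist of all cells. Join each ordered pair of cells by the path that corrects their coordinates in order. A cell lies on at most $dt^{d+1}$ of these $t^{2d}$ paths. Deleting fewer than $t^{d-1}/(2d)$ cells leaves more than half of the pairs connected, and this implies (5.1). Place the registers of each cell in a cube of side $b=b(d)$ in $\{1,\dots,r\}^d$, with $t=\lfloor r/b\rfloor$. All the conditions then have range $2b$.

Secondly, there is an absolute $h\in(0,1)$ with the following property [13]. For every large even $m$, some cubic graph on $m$ vertices has at least $h|X|$ outside neighbours for every vertex set $X$ with $|X|\le m/2$. Take this graph as $\Gamma$, with $W$ all of its cells. Then (5.1) holds for $k<hm/4$. For otherwise some union of the remaining components would have between $m/4$ and $m/2$ cells, and at most $k$ outside neighbours. The number of registers is at most a constant times $m$.

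**Conditions between neighbours on a line.** Here the gain comes from the scarcity of records in a random order, a device used by Chan [14].

Let $t\ge2$ and $m=t^2$. A *word* is a finite sequence of letters $(i,b)$, with $1\le i\le m$ and $b\in\{0,1\}$, in which each $i$ occurs at most $t$ times. Its *$i$-bits* are the bits accompanying $i$, in order. Rank the words $1,2,\dots$ lexicographically, a proper prefix being smaller than its extensions.

The line consists of $m$ blocks, each indexed by $\{0,1\}^t$ in lexicographic order. Block $i$ holds an arbitrary word $\omega_i$. At a point $x$ of this block, compare the $i$-bits of $\omega_i$ in turn with $x_1,x_2,\dots$. If there is a disagreement, cut $\omega_i$ just after the first letter that disagrees, and let $f(x)$ be a negative number coding the cut word. Otherwise let $f(x)$ be the rank of $\omega_i$. Then $M$ is the rank of the largest word.

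This class is local on the line. Indeed, an uncut value determines its whole block. A cut value at $x$, with $i$-bits $\beta$, determines the block outside the interval of points beginning with $\beta$, and that interval lies on one side of $x$. Consequently, if two members agree at $x$, the function equal to one on the left of $x$ and to the other on the right is again a member. By induction along the line, a function belongs to the class whenever each of its adjacent pairs of values occurs, at that place, in some member.

The stochastic search visits the blocks in random order. It keeps the largest word $\omega$ found so far, initially the empty word. In block $i$ it evaluates the point given by the $i$-bits of $\omega$, padded with zeros. The answer is either the whole of $\omega_i$, or a prefix of $\omega_i$ that is not a prefix of $\omega$. In both cases it decides whether $\omega_i>\omega$.

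If $\omega_i>\omega$ and the word was cut, the search evaluates the point given by the $i$-bits of the cut word, and continues in this way. Each new cut contains more $i$-bits, so an uncut value is reached within $t$ further evaluations. The $j$-th block visited exceeds all its predecessors with probability at most $1/j$. The expected number of evaluations is thus at most $m+t(1+\log m)\le3m$. By Markov's inequality, $s\le6m$.

Against a deterministic search we keep a word $\omega$, initially empty, which is to be a prefix of the word in every block not yet fixed. A request in a fixed block is answered from its word. A request for $x$ in an unfixed block $i$ is answered as follows.

- If $\omega$ already produces a cut at $x$, give that cut word.
- Otherwise, if $i$ occurs $j<t$ times in $\omega$, append $(i,1-x_{j+1})$ to $\omega$ and give the resulting cut word.
- Otherwise, fix $\omega_i=\omega$ and give its rank.

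After fewer than $mt$ evaluations, some $i$ occurs fewer than $t$ times in $\omega$, and its block is unfixed. Assigning $\omega$ to every unfixed block gives a consistent function whose maximum is the rank of $\omega$. Appending $(i,0)$ in block $i$ gives a consistent function with a larger maximum. So $mt$ evaluations are needed to determine $M$. The line has $t^22^t$ points, and other lengths are reached by adding points where $f=0$.

We collect these results.

**THEOREM 4.** *Let $\varepsilon=0$. There are positive constants $c$, $c_d$ and $\rho_d$ such that the following hold for all sufficiently large $N$.*

*(a) On the lattice $\{1,\dots,r\}^d$, with $d\ge2$ and $N=r^d$, some class defined by linear inequalities of range $\rho_d$, each on at most three values, has $s\le7$ and $n\ge c_dN^{1-1/d}$.*

*(b) On a set of $N$ points, some class defined by linear inequalities, each on at most three values, has $s\le7$ and $n\ge cN$.*

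*(c) On a line of $N$ points, some class defined by conditions between neighbours, not required to be convex, has $n\ge cs\log N$.*

*In each case the lower bound applies also to deterministic searches that need only determine the number $M$.*

## 6. CONCERNING THE SCOPE OF THE RESULTS

In the examples of Theorems 3 and 4, the stochastic search finds an exact maximizer. The deterministic search leaves $M$ uncertain by at least a positive amount that depends only on the class. Multiplying the class by a constant therefore gives the same lower bounds on the gain for any prescribed tolerance. Together with the trivial bound $n\le N$, this completes the table of section 1.

The upper bounds do not depend on the choice of estimator. Suppose that an estimate of any kind, based on $k$ evaluations, is within $\varepsilon/2$ of $M$ with probability at least $\frac23$ for every $f\in\mathcal F$. For $f_0$ and $g$ as in (2.2), the probability that it is within $\varepsilon/2$ of $M(f_0)$ is at least $\frac23$ under $f_0$ and at most $\frac13$ under $g$. The difference can arise only from visits to $B$. Thus (2.2), (2.5) and (4.4) hold with $p=\frac13$.

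Theorem 2 uses a positive tolerance, and it concerns finding a good point. For the exact value of $M$ on an arbitrary graph we have a weaker bound, in terms of the tree-width $\mathrm{tw}(G)$. When $\mathrm{tw}(G)\ge2$, some component of $G$ has a set $W$ satisfying (5.1) with $k=\lfloor\mathrm{tw}(G)/2\rfloor$ [10, 15]. Use that component as $\Gamma$, and put $f=0$ elsewhere. Code all the registers of a cell $v$ by one number, lying in $(3,4)$ if $w_v>1-\eta$, and otherwise in $(1,2)$ for $v=1$ and in $(0,1)$ for $v\ne1$. The arguments of section 5, with cell $1$ in place of the spare point, give $s\le5$ and $n>\mathrm{tw}(G)/2$.

For $\varepsilon=0$, the largest gain over $G$-local classes therefore lies between $\mathrm{tw}(G)/10$ and $3\tau(G)$. Theorem 4(c) shows that tree-width does not always give the right order. We have not decided whether tree-depth always does.

Finally, the conditions in our examples vary from place to place. We leave open the largest gain under a fixed finite list of translation-invariant inequalities on the plane lattice.
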